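\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^d}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\textbf{A Dimension-Free Law for the Adversarial Risk\\ of NTK Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

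\begin{document}
\maketitle

\begin{abstract}
We study ReLU networks in the NTK regime, trained by ordinary gradient flow on $n$ samples from the sphere $\Sp$ and attacked within radius $r$. We prove that the adversarial risk at time $t$ is equivalent to the standard risk plus the smallest adversarial risk of any predictor, as long as $\min(t,n^{1+1/d})$ is below an explicit threshold $T_r$. This holds for every square-integrable target, with constants independent of $d\ge2$, $n$, $t$ and $r$. With polynomially many samples in $d$, the equivalence holds even at interpolation. With enough samples, stopping at $T_r$ is adversarially optimal up to a constant for each individual target. Beyond the threshold, the worst-case ratio of the two sides is $(1+\Theta(r\omega/d))^d$, where $\omega$ is the frequency that training has reached.
\end{abstract}

\section{Introduction}

\subsection{Background}
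Small perturbations of the input can destroy the accuracy of a trained network (\cite{szegedy}). Two parts of the resulting loss are easy to explain. A network that is inaccurate on clean inputs remains inaccurate under attack. Moreover, some loss is forced on every predictor, because the target itself varies within the reach of the attacker. The question about a training procedure is whether it creates any vulnerability beyond these two.

Hou, Peng and Yang \cite{hou} studied standard training in the Neural Tangent Kernel (NTK) regime (\cite{jacot}). On $[0,1]^d$ with $d$ fixed, they found the adversarial minimax rate $r^{2\min(1,s)}+n^{-2s/(2s+d)}$ over Sobolev balls and gave a matching bound for early-stopped networks when $s>d/2$. They also showed that the adversarial risk of the interpolating network diverges when $nr^d\to\infty$. They left open the regime in which $d$ grows with $n$.

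That regime needs different arguments. The condition $s>d/2$ becomes more restrictive as $d$ grows, and the Sobolev embedding behind it gives no uniform control of constants. A minimax rate also describes only the hardest member of a class, so it cannot tell us whether the network is as robust as the given target allows.

In this paper we treat all dimensions, sample sizes, training times and targets at once. We work on the sphere, the usual domain for high-dimensional NTK theory.

\subsection{Contributions}
Write $R_A$ for the adversarial risk, $R_0$ for the standard risk, and $R_A^*(f^*)$ for the smallest adversarial risk attainable when the target $f^*$ is known. All constants below depend only on the depth and on the bounds for the input density.

\begin{itemize}
\item \textbf{A Dimension-Free Law for Standard Training:} There is an explicit time $T_r$, depending only on $r$ and $d$, such that the network $\hat f_t$ satisfies
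\[
R_A(\hat f_t,f^*)\asymp R_0(\hat f_t,f^*)+R_A^*(f^*)\qquad\text{whenever }\min(t,n^{1+1/d})\le T_r .
\]
The target is any $L^2$ function, and the noise needs only a finite variance (Theorem~\ref{thm:main}).

\item \textbf{Optimality of Early Stopping for Every Target:} For $n$ above an explicit level, the network stopped at $T_r$ has adversarial risk at most a constant times $R_A^*(f^*)$, plus a variance term of order $1/n$ (Theorem~\ref{thm:oracle}). As $n\to\infty$, no defense improves on it by more than a constant factor, for any target in any dimension.

\item \textbf{The Sharp Cost of Training Longer:} For all $n$ and $t$, the supremum over targets of $R_A/(R_0+R_A^*)$ lies between $c(1+cr\omega/d)^d$ and $C(1+Cr\omega/d)^d$ under the uniform design. Here $\omega$ is an explicit function of $\min(t,n^{1+1/d})$ and $d$ (Theorem~\ref{thm:sharp}). Thus the law holds uniformly over targets exactly when $r\omega$ is bounded.
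\end{itemize}

\subsection{Other Related Works}
\textbf{Minimax Rates in Adversarial Nonparametric Regression.} Peng and Yang \cite{py25} found the minimax rate over H\"older classes, which is the sum of a standard term and an attack term, and in \cite{py26} they quantified the cost of interpolation. The closest result to ours in form is due to Peng \cite[Proposition~4 and Theorem~6]{peng}. In fixed dimension, he shows that averaging an estimator over balls of radius $r$ gives adversarial risk $O(R_0+R_A^*)$. His upper bound for a bandwidth $h$ contains the factor $(1+r/h)^d$. Our results concern the network itself, without smoothing. They are uniform in $d$ and include a matching lower bound.

\textbf{High-Dimensional Models.} For linear regression, Scetbon and Dohmatob \cite{scetbon} showed that early-stopped gradient descent is nearly optimal against Euclidean attacks. Theorem~\ref{thm:oracle} is a nonparametric counterpart. The harm caused by interpolation in linear and linearized models is studied in \cite{donhauser,hao}, while \cite{bubeck,bombari} study Lipschitz constants and gradient norms of interpolants. The standard risk of kernel regression on high-dimensional spheres is analyzed in \cite{ghorbani,barzilai}.

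\textbf{Analytic Tools.} We use the Harnack inequalities of Wang \cite{wang} and Li and Yau \cite{liyau}, and the bound of Chen and Xu \cite{chenxu} on the Taylor coefficients of the NTK. Proposition~\ref{prop:ideal} builds on the ideas of randomized smoothing (\cite{cohen}) and on the relation between noise sensitivity and boundary volume (\cite{neeman,lange}). Lemma~\ref{lem:sep} is a pointwise form of Ball's bound for distance matrices (\cite{ball}). The trace in Lemma~\ref{lem:learn} is a sum of the ``learnabilities'' of \cite{simon}.

\section{Problem Setup}

\subsection{Adversarial Risk}
Let $d\ge2$, let $\Sp\subset\R^{d+1}$ be the unit sphere with uniform probability measure $\nu$, and let $\|\cdot\|_2$ be the norm of $L^2(\nu)$. We observe i.i.d.\ samples
\[
Y_i=f^*(X_i)+\xi_i,\qquad i=1,\dots,n,\qquad f^*\in L^2(\nu).
\]
Let $B(x,r)$ be the open geodesic ball. For $r<\pi/2$, it is also the set reached by perturbing $x$ in $\R^{d+1}$ by less than $\sin r$ and normalizing.

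\begin{definition}[Adversarial Risk]
For an estimator $\hat f$ and an independent test point $X$ distributed as $X_1$, let
\[
R_A(\hat f,f^*)=\E\sup_{x'\in B(X,r)}|\hat f(x')-f^*(X)|^2,\qquad R_0(\hat f,f^*)=\E|\hat f(X)-f^*(X)|^2 .
\]
The \emph{ideal adversarial risk} is $R_A^*(f^*)=\inf_gR_A(g,f^*)$, where the infimum is over all deterministic Borel functions $g$.
\end{definition}
Every estimator satisfies
\begin{equation}\label{eq:trivial}
R_A(\hat f,f^*)\ge\max\{R_0(\hat f,f^*),R_A^*(f^*)\}.
\end{equation}

\subsection{Structure of Neural Network}
We use the fully connected ReLU network of \cite{hou,li}, with $L\ge2$ hidden layers and mirror initialization. On the sphere its limiting tangent kernel is
\[
K(x,x')=1+2\,\Theta_L\Big(\frac{1+\langle x,x'\rangle}{2}\Big),\qquad
\Theta_L(v)=\sum_{h=0}^L\kappa_1^{(h)}(v)\prod_{k=h}^{L-1}\kappa_0\big(\kappa_1^{(k)}(v)\big).
\]
Here $\kappa_0(v)=1-\pi^{-1}\arccos v$, $\kappa_1(v)=v\kappa_0(v)+\pi^{-1}\sqrt{1-v^2}$, and $\kappa_1^{(h)}$ is the $h$-fold composition. We denote the RKHS of $K$ by $\Hs$.

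\subsection{Spherical Harmonics}
We write $f=\sum_{k\ge0}f_k$ for the expansion in spherical harmonics (see \cite{atkinson}), and $\Pi_jf=\sum_{k\le j}f_k$. The harmonics of degree $k$ form an eigenspace of $-\Delta$ with eigenvalue
\[
\omega_k^2=k(k+d-1).
\]
Its dimension is denoted by $N_k$, and $D_j=\sum_{k\le j}N_k=\binom{j+d}{d}+\binom{j+d-1}{d}$. The squares of an orthonormal basis of this eigenspace sum to $N_k$ at every point. Note that $\omega_1=\sqrt d$ and $\omega_{mk}\le m\omega_k$ for $m\ge1$.

\subsection{Technical Assumptions}
\begin{assumption}[Covariates]
The $X_i$ have a density $p$ with respect to $\nu$, and $\Lambda^{-1}\le p\le\Lambda$.
\end{assumption}
\begin{assumption}[Noise]
The $\xi_i$ are independent of the covariates, with mean zero and variance $\sigma^2\in[0,\infty)$.
\end{assumption}
Both assumptions are in force throughout. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, \emph{depend only on $L$ and $\Lambda$}. Any further dependence is shown by a subscript.

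\subsection{Goal of the Paper}
We address three questions.
\begin{enumerate}
\item How small can the adversarial risk be for a given target?
\item Does standard training reach this level, uniformly in the dimension?
\item When does further training create additional vulnerability, and how much?
\end{enumerate}
They are the subjects of Sections 3, 4 and 5.

\section{The Ideal Adversarial Risk}
We first express the benchmark in terms of the spectrum of the target. Define
\[
Q_r(f)=\sum_{k\ge1}\min(1,r^2\omega_k^2)\,\|f_k\|_2^2 .
\]

\begin{proposition}[Ideal Risk]\label{prop:ideal}
For every $r>0$ and $f\in L^2(\nu)$,
\[
\frac{1}{25\Lambda}\,Q_r(f)\le R_A^*(f)\le2\sqrt e\,\Lambda\,Q_r(f).
\]
\end{proposition}

If $r\ge1/(11\sqrt d)$, then $Q_r(f)\ge\|f-f_0\|_2^2/121$. In that case a constant predictor is optimal up to a constant factor for every target. From now on we therefore assume
\begin{equation}\label{eq:r}
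0<r\le\frac1{11\sqrt d}.
\end{equation}

The next inequality takes the place of the Sobolev embedding. Let
\[
M_rg(x)=\sup_{y\in B(x,r)}|g(y)|,\qquad \Psi(a)=\Big(1+\frac ad\Big)^d\le e^a .
\]

\begin{proposition}[Local Maxima of Polynomials]\label{prop:poly}
If $g$ has degree at most $k$, then $\|M_rg\|_2^2\le\Psi(7r\omega_k)\|g\|_2^2$.
\end{proposition}
Both propositions are proved in Appendix A.

\section{NTK Neural Networks Are Robust in Every Dimension}

\subsection{Construction of NTK Estimator}
We run gradient flow on the ordinary squared loss, with the output bias initialized at the mean label $\bar Y$. Let $\bK=(K(X_i,X_l))_{i,l}$, $\bk(x)=(K(x,X_i))_i$ and $Y=(Y_i)_i$. At infinite width the predictor is
\[
\hat f_t(x)=\bar Y+\bk(x)^\top\bK^{-1}\big(I-e^{-t\bK/n}\big)(Y-\bar Y\mathbf 1),\qquad 0<t\le\infty .
\]
The matrix $\bK$ is almost surely invertible by Lemma~\ref{lem:sep}, and $\hat f_\infty$ interpolates the data. For a fixed sample, the finite network converges to $\hat f_t$ in probability as its width grows, uniformly in $x$ and $t$ (\cite{li}). Its adversarial loss therefore converges as well.

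Define the \emph{learning times}
\[
t_0=1,\qquad t_k=\prod_{i=0}^{k-1}\frac{i+d+1/2}{|i-1/2|}\quad(k\ge1).
\]

\begin{lemma}[Spectrum of ReLU NTK]\label{lem:spec}
Let $K_0(x,y)=2-|x-y|$. Then $cK_0\preceq K\preceq CK_0$ as positive definite kernels on $\Sp$. The eigenvalue of $K$ on harmonics of degree $k$ satisfies $\mu_k\asymp1/t_k$, uniformly in $k$ and $d$.
\end{lemma}
This lemma is all that we use about $K$. Both the training time and the sample size limit the degree that the network reaches. We set
\begin{equation}\label{eq:defs}
\tau=\min(t,n^{1+1/d}),\qquad \ell=\min\{k\ge1:t_k\ge\tau\},\qquad \omega=\omega_\ell .
\end{equation}
The attack determines a second degree and its learning time:
\[
k_r=\min\{k:r\omega_k\ge1\},\qquad T_r=t_{k_r}.
\]
By \eqref{eq:r} we have $k_r\ge2$, and hence $1\le r\omega_{k_r}<2$.

\subsection{Adversarial Risk along the Training Path}

\begin{theorem}[Dimension-Free Law]\label{thm:main}
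For all $d\ge2$, $n\ge1$, $t\in(0,\infty]$, $f^*\in L^2(\nu)$ and $r$ satisfying \eqref{eq:r},
\[
R_A(\hat f_t,f^*)\le C\Big(1+\frac{Cr\omega}{d}\Big)^d\,\big[R_0(\hat f_t,f^*)+R_A^*(f^*)\big].
\]
In particular, if $\min(t,n^{1+1/d})\le T_r$, then
\begin{equation}\label{eq:law}
R_A(\hat f_t,f^*)\asymp R_0(\hat f_t,f^*)+R_A^*(f^*).
\end{equation}
\end{theorem}

The right side contains the actual standard risk of the network. The theorem therefore applies whether or not that risk is small, and in regimes where its order is unknown.

\begin{corollary}\label{cor}
(i) If $n\le d^b$, then \eqref{eq:law} holds for all $t\in(0,\infty]$, with constants depending only on $b$, $L$ and $\Lambda$.

(ii) Suppose that $\tau\le T_r$ and that $\hat f_t$ is minimax for $R_0$ over a class $\mathcal M\subset L^2(\nu)$ up to a factor $\kappa\ge1$. Then it is minimax for $R_A$ over $\mathcal M$ up to a factor $C\kappa$.
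\end{corollary}

The proof of the theorem has three steps. Proposition~\ref{prop:poly} bounds the local maxima of a function by its $L^2$ norm and a small multiple of its RKHS norm. We then bound the RKHS norm of the trained network in terms of its own standard risk. This requires a lower bound on its variance, and it loses a power of $d$. Finally, doubling the degree multiplies the learning time by at least $\sqrt d$. Any fixed power of $d$ can thus be absorbed into the constant in front of $r\omega$. The details are in Appendix B.

\subsection{Optimality of Early Stopping}
Let $\mathcal N(t)=\sum_{k\ge0}N_k\min(1,t/t_k)$ be the effective dimension at time $t$. Since $\sum_kN_k\mu_k=K(x,x)=2L+3$, we have $\mathcal N(t)\lesssim t$.

\begin{theorem}[Optimality for Every Target]\label{thm:oracle}
Suppose $1\le t\le T_r$ and $n\ge C\mathcal N(t)\log(2t)$. Then every $f^*\in L^2(\nu)$ satisfies
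\[
R_A(\hat f_t,f^*)\lesssim R_A^*(f^*)+\sum_{k\ge1}\min\Big(1,\frac{t_k}t\Big)\|f^*_k\|_2^2+\frac{\sigma^2\mathcal N(t)}n .
\]
For $t=T_r$ this gives
\[
R_A^*(f^*)\le R_A(\hat f_{T_r},f^*)\lesssim R_A^*(f^*)+\frac{\sigma^2\mathcal N(T_r)}{n}.
\]
\end{theorem}
The stopping time $T_r$ uses no information about the target, which may be unbounded and discontinuous. The benchmark $R_A^*(f^*)$ allows full knowledge of the target and arbitrary predictors.

\section{When Further Training Harms Adversarial Robustness}
We measure the vulnerability that training adds by the amplification factor
\[
\mathcal A(n,t,r,d)=\sup_{f^*}\frac{R_A(\hat f_t,f^*)}{R_0(\hat f_t,f^*)+R_A^*(f^*)},
\]
where the supremum is over nonconstant $f^*\in L^2(\nu)$.

\begin{theorem}[Sharp Amplification]\label{thm:sharp}
Suppose that the covariates are uniform. For every noise distribution, all $d\ge2$, $n\ge1$, $t\in(0,\infty]$ and all $r$ satisfying \eqref{eq:r},
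\[
c\Big(1+\frac{cr\omega}d\Big)^d\le\mathcal A(n,t,r,d)\le C\Big(1+\frac{Cr\omega}d\Big)^d .
\]
Consequently, along any sequence of parameters, $\mathcal A$ is bounded if and only if $r\omega$ is bounded.
\end{theorem}

\begin{remark}[Fixed dimension]
Here $t_k\asymp_dk^{d+1}$ and $T_r\asymp_dr^{-(d+1)}$, so
\[
\mathcal A\asymp_d1+r^d\min\big(t^{d/(d+1)},\,n\big).
\]
Amplification starts at time $r^{-(d+1)}$ and saturates at time $n^{1+1/d}$, at the level $1+nr^d$. The condition $nr^d\to\infty$ of \cite{hou} is thus necessary and sufficient for the interpolant to have unbounded amplification.
\end{remark}

\begin{remark}[High dimension]
Write $r=\varrho/\sqrt d$, so that $\varrho$ compares the attack with the typical size of one coordinate. If $\ell\le d$, then $\omega\asymp\sqrt{\ell d}$, and the theorem reads
\[
c\,e^{c\varrho\sqrt\ell}\le\mathcal A\le C\,e^{C\varrho\sqrt\ell}.
\]
For fixed $\varrho$ and $d\to\infty$ we have $T_r\asymp_\varrho d^{\lceil\varrho^{-2}\rceil}$. Unbounded amplification then requires both $n$ and $t$ to be superpolynomial in $d$.
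\end{remark}

The target used for the lower bound is a polynomial that the network learns accurately. No other method can learn it accurately and remain robust.

\begin{proposition}[Accuracy Forces Amplification]\label{prop:forced}
Suppose that the covariates are uniform and $r\omega_j\ge C$. There is a polynomial $f$ of degree at most $j$, with $3/4\le\|f\|_2\le1$, such that every estimator with $R_0(\hat f,f)\le1/16$ has $R_A(\hat f,f)\ge\Psi(cr\omega_j)/16$.
\end{proposition}
For comparison, the zero predictor has adversarial risk at most $1$ for this target. The proofs are in Appendix C.

\section{Conclusion and Future Directions}
Until an explicit threshold, the adversarial risk of a standard-trained NTK network is accounted for, up to a constant, by its standard risk and by the loss that the target forces on every predictor. Stopping at the threshold is optimal for each target. Past it, the worst-case amplification is $(1+\Theta(r\omega/d))^d$. These statements cover fixed dimension, high dimension and all intermediate regimes.

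Our results concern Euclidean attacks, inputs on the sphere and infinite width. We have not matched the constants in front of $r\omega$, and the lower bound uses a target that depends on the parameters. It would be interesting to know which other input distributions admit a dimension-free law, what width is needed for it, and whether it survives feature learning.

\begin{thebibliography}{99}
\bibitem{atkinson} K. Atkinson and W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere}. Springer, 2012.
\bibitem{ball} K. Ball. Eigenvalues of Euclidean distance matrices. \emph{J. Approx. Theory} 68, 1992.
\bibitem{barzilai} D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. \emph{ICML}, 2024.
\bibitem{bombari} S. Bombari, S. Kiyani and M. Mondelli. Beyond the universal law of robustness: sharper laws for random features and neural tangent kernels. \emph{ICML}, 2023.
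\bibitem{bubeck} S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem{chenxu} L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. \emph{ICLR}, 2021.
\bibitem{cohen} J. Cohen, E. Rosenfeld and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. \emph{ICML}, 2019.
\bibitem{donhauser} K. Donhauser, A. \c{T}ifrea, M. Aerni, R. Heckel and F. Yang. Interpolation can hurt robust generalization even when there is no noise. \emph{NeurIPS}, 2021.
\bibitem{ghorbani} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.} 49, 2021.
\bibitem{hao} Y. Hao and T. Zhang. The surprising harmfulness of benign overfitting for adversarial robustness. Preprint, 2024.
\bibitem{hou} Y. Hou, J. Peng and Y. Yang. Adversarial robustness of NTK neural networks. arXiv:2604.25965, 2026.
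\bibitem{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{lange} J. Lange and A. Vasilyan. Robust learning of halfspaces under log-concave marginals. Preprint, 2025.
\bibitem{liyau} P. Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.} 156, 1986.
\bibitem{li} Y. Li, Z. Yu, G. Chen and Q. Lin. On the eigenvalue decay rates of a class of neural-network related kernel functions defined on general domains. \emph{JMLR} 25, 2024.
\bibitem{minsker} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.
\bibitem{neeman} J. Neeman. Testing surface area with arbitrary accuracy. \emph{STOC}, 2014.
\bibitem{peng} J. Peng. On optimality of adversarial training for shallow ReLU networks in regression. arXiv:2612.32116, 2026.
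\bibitem{py25} J. Peng and Y. Yang. Adversarial learning for nonparametric regression: minimax rate and adaptive estimation. arXiv:2506.01267, 2025.
\bibitem{py26} J. Peng and Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070, 2026.
\bibitem{scetbon} M. Scetbon and E. Dohmatob. Robust linear regression: gradient-descent, early-stopping, and beyond. \emph{AISTATS}, 2023.
\bibitem{simon} J. Simon, M. Dickens, D. Karkada and M. DeWeese. The eigenlearning framework. \emph{TMLR}, 2023.
\bibitem{szegedy} C. Szegedy et al. Intriguing properties of neural networks. \emph{ICLR}, 2014.
\bibitem{tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{wang} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109, 1997.
\end{thebibliography}

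\appendix

\section{Proof of Section 3}
Drawing the test point from $\nu$ changes each of $R_A$, $R_0$ and $R_A^*$ by at most a factor $\Lambda$. In all proofs we make this change, while the training points keep the density $p$. Put
\[
\mathcal L(g,f)=\Big(\int\sup_{y\in B(x,r)}|g(y)-f(x)|^2\,d\nu(x)\Big)^{1/2}.
\]
By the triangle inequality,
\begin{equation}\label{eq:tri}
\mathcal L(g,f)\le\mathcal L(g',f')+\|M_r(g-g')\|_2+\|f-f'\|_2 .
\end{equation}
Let $P_s=e^{s\Delta}$ be the heat semigroup. The sphere has nonnegative Ricci curvature, so the inequalities of Wang \cite{wang} and Li--Yau \cite{liyau} apply. For $y\in B(x,r)$, $s,\delta>0$ and $q\in L^2(\nu)$, they give
\begin{align}
|P_sq(y)|^2&\le e^{r^2/(2s)}P_s(q^2)(x),\label{eq:wang}\\
P_s(q^2)(y)&\le(1+\delta/s)^{d/2}e^{r^2/(4\delta)}P_{s+\delta}(q^2)(x).\label{eq:ly}
\end{align}

\subsection{Proof of Proposition~\ref{prop:ideal}}
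\textbf{Upper bound.} For each $x$, apply \eqref{eq:wang} with $s=r^2$ and $q=f-f(x)$. Integrating in $x$ gives
\begin{equation}\label{eq:smooth}
\mathcal L(P_{r^2}f,f)^2\le2\sqrt e\sum_k(1-e^{-r^2\omega_k^2})\|f_k\|_2^2\le2\sqrt e\,Q_r(f).
\end{equation}

\textbf{Lower bound.} We show that $Q_r(f)^{1/2}\le5\mathcal L(g,f)$ for every $g$. Truncating $f$ and $g$ at the same level does not increase $\mathcal L$, and $Q_r$ is continuous on $L^2$. We may therefore assume that both functions are bounded. Define
\[
u(x)=\sup_{y\in B(x,r)}|g(y)-f(x)|,\qquad g^\rho(x)=\sup_{B(x,\rho)}g,\qquad h=\frac2r\int_0^{r/2}g^\rho\,d\rho .
\]
For $\rho\le r$ we have $|g^\rho-f|\le u$, so $|h-f|\le u$. If $y$ is at distance $\delta<r/2$ from $x$, then $g^\rho(y)\le g^{\rho+\delta}(x)$. Therefore
\[
h(y)-h(x)\le\frac2r\Big(\int_{r/2}^{r/2+\delta}-\int_0^\delta\Big)g^\rho(x)\,d\rho\le\frac{4\delta}r\,u(x).
\]
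Hence $h$ is Lipschitz and $|\nabla h|\le4u/r$ almost everywhere. The seminorm $Q_r^{1/2}$ is bounded both by $\|\cdot\|_2$ and by $r\|\nabla\cdot\|_2$. Thus $Q_r(f)^{1/2}\le\|f-h\|_2+r\|\nabla h\|_2\le5\|u\|_2$. \qed

\subsection{Proof of Proposition~\ref{prop:poly}}
We may assume $k\ge1$. Put $a=r\omega_k$. For any $s>0$ we can write $g=P_sq$ with $\|q\|_2^2\le e^{2s\omega_k^2}\|g\|_2^2$.

If $a\le d$, take $s=r/(2\omega_k)$ and integrate \eqref{eq:wang}. This gives $\|M_rg\|_2^2\le e^{2a}\|g\|_2^2$, and $e^{2a/d}\le1+7a/d$ by convexity.

If $a>d$, use $|P_sq|^2\le P_s(q^2)$ and \eqref{eq:ly} with $s=d/(4\omega_k^2)$ and $\delta=r^2/(2d)$. This gives
\[
\|M_rg\|_2^2\le e^d(1+2a^2/d^2)^{d/2}\|g\|_2^2\le(5a/d)^d\|g\|_2^2 ,
\]
which completes the proof. \qed

\section{Proof of Section 4}
We write $a\lessapprox b$ if $a\le d^{C}b$, and $a\approx b$ if $a\lessapprox b\lessapprox a$. Since $d\ge2$, this notation also absorbs constant factors. We will use the bound
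\begin{equation}\label{eq:cap}
\nu(B(x,\rho))\le\sin^d\rho\qquad(\rho\le\pi/2),
\end{equation}
which follows by substituting $\sin\theta=\sin\rho\sin\theta'$ in $\int_0^\rho\sin^{d-1}\theta\,d\theta$.

\subsection{Proof of Lemma~\ref{lem:spec}}
Write $\Theta_L(v)=\sum_i\vartheta_iv^i$. These coefficients are nonnegative and do not depend on $d$. Chen and Xu \cite{chenxu} proved that $\vartheta_i=O(i^{-3/2})$; our $\Theta_L$ is their $N_L$ with $\beta=0$.

The functions $\kappa_0$ and $\kappa_1$ have nonnegative Taylor coefficients, and $\kappa_0(0)=1/2$. So the term $h=0$ of $\Theta_L$ dominates $2^{1-L}v\kappa_0(v)$ coefficientwise. The series of $\arcsin$ then gives $\vartheta_i\gtrsim i^{-3/2}$ for even $i\ge2$.

Now $K(x,y)=\sum_ma_m\langle x,y\rangle^m$, where $a_0\asymp1$ and, for $m\ge1$,
\[
a_m=2\sum_{i\ge m}\vartheta_iw_i,\qquad w_i=\binom im2^{-i}.
\]
The identity $\sum_i\binom imz^i=z^m(1-z)^{-m-1}$ gives
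\[
\sum_iw_i=2,\qquad\Big|\sum_i(-1)^iw_i\Big|\le\frac23,\qquad\sum_i(i+1)w_i=4(m+1).
\]
By Markov's inequality, the even indices $i\le12(m+1)$ carry weight at least $1/3$. Hence $a_m\asymp(m+1)^{-3/2}$. The Taylor coefficients of $K_0=2-\sqrt{2-2\langle x,y\rangle}$ have the same order. Each $\langle x,y\rangle^m$ is positive definite, so $cK_0\preceq K\preceq CK_0$.

It remains to recall the classical eigenvalues of $|x-y|$. Under $\nu$, the variable $w=|x-y|^2/4$ has the $\mathrm{Beta}(d/2,d/2)$ law, and the normalized zonal harmonic of degree $k$ is ${}_2F_1(-k,k+d-1;d/2;w)$. By the Funk--Hecke and Pfaff--Saalsch\"utz formulas, the eigenvalue is
\[
I_d\cdot{}_3F_2\big(-k,k+d-1,\tfrac{d+1}2;\tfrac d2,d+\tfrac12;1\big)=I_d\,\frac{(-1/2)_k}{(d+1/2)_k},
\]
where $I_d=\iint|x-y|\,d\nu\,d\nu\in[1,\sqrt2]$. Thus $K_0$ has eigenvalue $2-I_d$ for $k=0$ and $I_d/t_k$ for $k\ge1$. \qed

\subsection{Learning Times and Local Maxima in the RKHS}
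For $j\ge1$ put $G_j=(1+d/j)^j$. This sequence is increasing, and $G_j\ge\max(1+d,2^{\min(j,d)})$.

\begin{lemma}[Learning Times]\label{lem:times}
\begin{enumerate}
\item[(a)] We have $1\le t_{k+1}/t_k\le2d+3$ and $1-t_k/t_{k+1}\le(d+1)/(k+1)$. The ratio $t_k/\omega_k^2$ is nondecreasing for $k\ge1$.
\item[(b)] For $k\ge j\ge1$, we have $\dfrac{t_k}{t_j}\ge\dfrac kj\Big(\dfrac{k+d}{j+d}\Big)^d$ and $t_{2k}\ge G_j^{1/2}t_k$.
\item[(c)] For $j\ge0$, we have $t_j\approx(j+1)D_j\approx D_j^{1+1/d}$ and $\sum_{k>j}N_k/t_k\lessapprox1/(j+1)$.
\item[(d)] For $k\le j$, we have $D_k/(k+1)^2\lesssim D_j/(j+1)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $t_1=2d+1$, and $t_{k+1}/t_k=1+\frac{d+1}{k-1/2}$ for $k\ge1$. Since $\omega_{k+1}^2/\omega_k^2\le(1+1/k)^2\le1+3/k$, part (a) follows.

For (b), telescoping gives $t_k/t_j=\prod_{l=0}^d\frac{k+l-1/2}{j+l-1/2}$. The first factor is at least $k/j$, and each other factor is at least $\frac{k+d}{j+d}$. Also $t_{2k}/t_k\ge(1+\frac d{2k})^k\ge G_k^{1/2}$.

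For (c), let $b_k=\prod_{i=1}^k(1+\frac{d+1}i)=\frac{k+d+1}{d+1}\binom{k+d}d$. Comparing factors gives $b_k\le t_k\le9d^2b_k$. Moreover,
\[
\binom{k+d}d\le D_k\le2\binom{k+d}d,\qquad (1+k/d)^d\le\binom{k+d}d\le(1+k)^d .
\]
This proves the equivalences. Since $N_k\le\frac{2d}{k+d}\binom{k+d}d$, we have $N_k/t_k\le\frac{2d(d+1)}{(k+d)(k+d+1)}$, and the sum telescopes.

Part (d) follows from $\binom{k+d}d=\frac{(k+1)(k+2)}2\prod_{i=3}^d(1+k/i)$.
\end{proof}

Part (a) and $r\omega_{k_r}\ge1$ imply
\begin{equation}\label{eq:filter}
\min(1,t_k/T_r)\le\min(1,r^2\omega_k^2)\qquad(k\ge1).
\end{equation}

\begin{lemma}[Local Maxima in the RKHS]\label{lem:embed}
Under \eqref{eq:r}, every $j\ge1$ and $g\in\Hs$ satisfy
\[
\|M_rg\|_2^2\lesssim\Psi(14r\omega_j)\big(\|g\|_2^2+t_j^{-1}\|g\|_\Hs^2\big).
\]
\end{lemma}
\begin{proof}
Regard $k\ge1$ as a real variable. Then
\[
(k+d)\,\partial_k\omega_k-\omega_k=\frac{(d+1)k+d(d-1)}{2\omega_k}\le\frac{d+1}2\sqrt{\frac{k+d-1}k}\le\frac34d^{3/2}\le\frac d{14r}.
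\]
Hence $(d+14r\omega_k)/(k+d)$ is nonincreasing. By Lemma~\ref{lem:times}(b), integers $k\ge j$ satisfy
\[
\Psi(14r\omega_k)\le\Psi(14r\omega_j)\Big(\frac{k+d}{j+d}\Big)^d\le\Psi(14r\omega_j)\,\frac jk\,\frac{t_k}{t_j}.
\]
For $k=2^mj$, let $g^{(m)}=(\Pi_{2k}-\Pi_k)g$. Lemma~\ref{lem:spec} gives $\|g^{(m)}\|_2^2\lesssim\|g\|_\Hs^2/t_k$. By Proposition~\ref{prop:poly},
\[
\|M_rg^{(m)}\|_2^2\lesssim\Psi(14r\omega_k)\frac{\|g\|_\Hs^2}{t_k}\le2^{-m}\,\Psi(14r\omega_j)\frac{\|g\|_\Hs^2}{t_j}.
\]
The series $g=\Pi_jg+\sum_{m\ge0}g^{(m)}$ converges in $\Hs$, and hence uniformly. Apply Proposition~\ref{prop:poly} to $\Pi_jg$ and sum using the triangle inequality.
\end{proof}

\subsection{The RKHS Norm of the Trained Network}
Let $\gamma=n/t$ and $\varphi(z)=(1-e^{-tz/n})/z$. For $z>0$,
\begin{equation}\label{eq:phi}
\frac1{z+\gamma}\le\varphi(z)\le\min\Big(\frac1z,\frac tn\Big).
\end{equation}
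Write $g(\bX)=(g(X_i))_i$. Define $\Phi:\R^n\to\Hs$ and the residual operator $E$ on $\Hs$ by
\[
\Phi y=\bk(\cdot)^\top\varphi(\bK)y,\qquad Eg=g-\Phi g(\bX).
\]
Then $E=e^{-t\hat\Sigma}$, where $\hat\Sigma=\frac1n\sum_iK_{X_i}\otimes K_{X_i}$ and $K_x=K(x,\cdot)$. For $t=\infty$ this means the projection onto $\ker\hat\Sigma$. In particular, $E$ is self-adjoint and $0\preceq E\preceq I$. With $1$ denoting the constant function,
\begin{equation}\label{eq:rep}
\hat f_t=\Phi Y+\bar Y\,E1,\qquad \|1\|_\Hs\lesssim1 .
\end{equation}
We also have $\|g\|_\infty\lesssim\|g\|_\Hs$, because $K(x,x)=2L+3$.

Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of harmonics, ordered by degree. Split $\bK=\bK_{\le j}+\bK_{>j}$ according to the degree in the Mercer expansion. The matrix $\bK\varphi(\bK)$ is dominated both by $I$ and by $t\bK/n$. Use the first bound on the range of $\bK_{\le j}$ and the second on its orthogonal complement. For every $j$ this gives
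\begin{equation}\label{eq:df}
\tr(\bK\varphi(\bK))\lesssim D_j+t\sum_{k>j}N_k/t_k .
\end{equation}

\begin{lemma}[Separation]\label{lem:sep}
Let $\delta_i=\min(1,\min_{l\ne i}|X_i-X_l|)$. Then $\bK\succeq\frac cd\operatorname{diag}(\delta_i)$, and $\E[\delta_i^{-1}\mid X_i]\lesssim n^{1/d}$.
\end{lemma}
\begin{proof}
Let $\psi$ be the multiple of $(1-2|z|)_+$ with unit norm in $L^2(\R^{d+1})$. A direct computation gives $\int|\nabla\psi|^2=2(d+2)(d+3)$. The function $\chi=\psi*\psi$ is radial and positive definite, takes values in $[0,1]$, and vanishes for $|z|\ge1$. Furthermore,
\[
1-\chi(z)=\frac12\int|\psi(y)-\psi(y-z)|^2\,dy\le(d+3)^2|z|^2 .
\]
By scaling, $\int_0^\infty(1-\chi(z/s))\,ds=\beta|z|$, with $1\le\beta\le2(d+3)$.

Given $\alpha\in\R^n$, put $X_0=0\in\R^{d+1}$ and $\alpha_0=-\sum_{i\ge1}\alpha_i$. Then
\begin{align*}
\sum_{i,l\ge1}\alpha_i\alpha_lK_0(X_i,X_l)&=-\sum_{i,l\ge0}\alpha_i\alpha_l|X_i-X_l|\\
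&=\frac1\beta\int_0^\infty\sum_{i,l\ge0}\alpha_i\alpha_l\,\chi\Big(\frac{X_i-X_l}s\Big)\,ds .
\end{align*}
The matrix in the integral is positive semidefinite. If $i\ge1$ and $\delta_i\ge s$, its $i$th row is that of the identity. The integrand is therefore at least $\sum_{i\ge1}\alpha_i^2\mathbf 1\{\delta_i\ge s\}$. Together with Lemma~\ref{lem:spec}, this proves the first claim.

By \eqref{eq:cap}, $\mathbb P(\delta_i<\delta\mid X_i)\le\Lambda n\delta^d$ for $\delta\le1$. Since $d\ge2$,
\[
\E[\delta_i^{-1}\mid X_i]\le\int_0^\infty\min(1,\Lambda ns^{-d})\,ds\le2(\Lambda n)^{1/d}.\qedhere
\]
\end{proof}

Define
\[
\eta_j=t_j\Big(\frac1t+\frac1{n(j+1)}\Big).
\]
Lemma~\ref{lem:times}(c) gives $t_j/(j+1)\lessapprox t_j^{d/(d+1)}$, and $n\ge\tau^{d/(d+1)}$ by \eqref{eq:defs}. Therefore
\begin{equation}\label{eq:eta}
\eta_j\lessapprox(t_j/\tau)^{2/3}\qquad\text{if }t_j\le\tau .
\end{equation}

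\begin{lemma}[Low Degrees Are Learned]\label{lem:learn}
For every $j\ge0$,
\[
\E\tr\big(\bK_{\le j}(\bK+\gamma I)^{-1}\big)\ge D_j(1-d^C\eta_j).
\]
\end{lemma}
\begin{proof}
By monotonicity in $\gamma$, it suffices to treat $\gamma>0$. Let $D=D_j$, $U=(\phi_a(X_i))_{i\le n,\,a\le D}$ and $H=\bK_{>j}+\gamma I$. We have $\bK_{\le j}\succeq mUU^\top$ with $m=c/t_j$. The map $S\mapsto\tr(S(S+H)^{-1})=n-\tr(H(S+H)^{-1})$ is monotone on positive semidefinite matrices. Hence, for every $n\times D$ matrix $Z$,
\begin{align*}
\tr\big(\bK_{\le j}(\bK+\gamma I)^{-1}\big)&\ge\tr\big(U^\top(UU^\top+H/m)^{-1}U\big)\\
&\ge2\tr(Z^\top U)-\tr\big(Z^\top(UU^\top+H/m)Z\big)\\
&=D-\|U^\top Z-I\|_F^2-\tr(Z^\top HZ)/m .
\end{align*}
Choose $Z_{ia}=\phi_a(X_i)/(np(X_i))$. Then $U^\top Z$ is an average of i.i.d.\ matrices with mean $I$ and Frobenius norm $D/p(X_i)$. Thus $\E\|U^\top Z-I\|_F^2\le\Lambda D^2/n$.

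By orthogonality of harmonics of different degrees, the off-diagonal entries of $H$ contribute zero to $\E\tr(Z^\top HZ)$. The diagonal entries give
\[
\E\tr(Z^\top HZ)\lesssim D\Big(\frac1t+\frac1n\sum_{k>j}\frac{N_k}{t_k}\Big).
\]
Lemma~\ref{lem:times}(c) completes the proof.
\end{proof}

\begin{lemma}[Variance Lower Bound]\label{lem:var}
We have $\sigma^2D_\ell/n\lessapprox R_0(\hat f_t,f^*)$.
\end{lemma}
\begin{proof}
Write $\hat f_t(x)=w(x)^\top Y$, where $w(x)=\frac1n\mathbf 1+(I-\frac1n\mathbf 1\mathbf 1^\top)\varphi(\bK)\bk(x)$. Then $R_0\ge\sigma^2V$ with $V=\E\int|w|^2d\nu$, and
\begin{equation}\label{eq:w}
|w(x)|^2=\frac1n+|\varphi(\bK)\bk(x)|^2-\frac1n\big(\Phi\mathbf 1(x)\big)^2\ge\frac1n .
\end{equation}
Since $\|\Phi\mathbf 1\|_\infty\lesssim\|(I-E)1\|_\Hs\lesssim1$, it follows from \eqref{eq:w} and \eqref{eq:phi} that
\[
|w(x)|^2\gtrsim|\varphi(\bK)\bk(x)|^2\ge|(\bK+\gamma I)^{-1}\bk(x)|^2 .
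\]
Put $v_a=(\bK+\gamma I)^{-1}\int\bk\,\phi_a\,d\nu$. For every $j$ we have
\[
\sum_{a\le D_j}\phi_a(\bX)^\top v_a=\tr\big(\bK_{\le j}(\bK+\gamma I)^{-1}\big),\qquad\sum_{a\le D_j}|\phi_a(\bX)|^2=nD_j .
\]
The Bessel and Cauchy--Schwarz inequalities now give
\[
V\gtrsim\E\sum_{a\le D_j}|v_a|^2\ge\frac{\big(\E\tr(\bK_{\le j}(\bK+\gamma I)^{-1})\big)^2}{nD_j}.
\]
By Lemma~\ref{lem:learn} and \eqref{eq:eta}, there is a constant $C_1$ such that $V\gtrsim D_j/n$ whenever $t_j\le d^{-C_1}\tau$.

Lemma~\ref{lem:times}(a) gives $t_\ell\lessapprox\max(\tau,1)$. If $\tau<d^{C_1}$, then $D_\ell\lessapprox1$ and the bound $V\ge1/n$ suffices. Otherwise, take the largest $j\ge0$ with $t_j\le d^{-C_1}\tau$. Then $t_\ell\lessapprox t_j$ by Lemma~\ref{lem:times}(a), and so $D_\ell\lessapprox D_j$ by part (c).
\end{proof}

\begin{proposition}[The Risk Controls the Norm]\label{prop:norm}
For every $h\in\Hs$,
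\[
\E\|\hat f_t\|_\Hs^2\le C\|h\|_\Hs^2+d^Ct_\ell\big(\|f^*-h\|_2^2+R_0(\hat f_t,f^*)\big).
\]
\end{proposition}
\begin{proof}
Put $u=f^*-h$, so that $Y=h(\bX)+u(\bX)+\xi$. We bound the terms of \eqref{eq:rep} in turn. First, $\|\Phi h(\bX)\|_\Hs=\|(I-E)h\|_\Hs\le\|h\|_\Hs$.

By \eqref{eq:phi}, $\|\Phi y\|_\Hs^2=y^\top\bK\varphi(\bK)^2y\le\min(t|y|^2/n,\ y^\top\bK^{-1}y)$. Lemma~\ref{lem:sep} therefore gives
\[
\E\|\Phi u(\bX)\|_\Hs^2\lessapprox\min(t,n^{1+1/d})\|u\|_2^2\le t_\ell\|u\|_2^2 .
\]

Next, $\E\|\Phi\xi\|_\Hs^2=\sigma^2W$ with $W=\E\tr(\bK\varphi(\bK)^2)$. We claim that
\begin{equation}\label{eq:W}
W\lessapprox t_\ell D_\ell/n .
\end{equation}
If $t\le n^{1+1/d}$, then $t\le t_\ell$. The claim follows from $\varphi\le t/n$, from \eqref{eq:df} with $j=\ell$, and from Lemma~\ref{lem:times}(c). If $t>n^{1+1/d}$, then Lemma~\ref{lem:sep} gives $W\le\E\tr\bK^{-1}\lessapprox n^{1+1/d}\le t_\ell$. In this case also $n\le t_\ell^{d/(d+1)}\lessapprox D_\ell$, which proves \eqref{eq:W}. By Lemma~\ref{lem:var}, $\sigma^2W\lessapprox t_\ell R_0$.

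Finally, $\E\|\bar YE1\|_\Hs^2\lesssim\E\bar Y^2\lesssim\|h\|_\Hs^2+\|u\|_2^2+\sigma^2/n$, and $\sigma^2/n\le R_0$ by \eqref{eq:w}.
\end{proof}
The estimates in this proof, with \eqref{eq:W} used for the noise, also show that $\E\|\hat f_t\|_\Hs^2$ is finite. Hence so are $R_0$ and $R_A$.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
Adding a constant to $f^*$ adds the same constant to $\hat f_t$ and changes none of the risks. We may thus assume $\int f^*d\nu=0$. Write $Q=Q_r(f^*)$ and $R_0=R_0(\hat f_t,f^*)$, and take
\[
h=P_{r^2}\Pi_{k_r}f^* .
\]
Comparing coefficients gives $\|f^*-\Pi_{k_r}f^*\|_2^2\le\|f^*-h\|_2^2\le Q$. By \eqref{eq:smooth}, applied to $\Pi_{k_r}f^*$, and \eqref{eq:tri}, we have $\mathcal L(h,f^*)^2\lesssim Q$. By Lemma~\ref{lem:spec} and \eqref{eq:filter}, $\|h\|_\Hs^2\lesssim T_rQ$. Proposition~\ref{prop:norm} then yields, for some constant $C_2$,
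\[
\E\|\hat f_t-h\|_\Hs^2\lesssim T_rQ+d^{C_2}t_\ell\,(Q+R_0).
\]
Let $m=\lceil2C_2\rceil$ and $j=\max(2^m\ell,k_r)$. Lemma~\ref{lem:times}(b) gives $t_{2k}\ge\sqrt d\,t_k$ for all $k\ge1$. Hence $t_j\ge\max(d^{C_2}t_\ell,T_r)$, and
\[
\E\big[\|\hat f_t-h\|_2^2+t_j^{-1}\|\hat f_t-h\|_\Hs^2\big]\lesssim R_0+Q .
\]
This bound contains no power of $d$. By \eqref{eq:tri} and Lemma~\ref{lem:embed},
\[
R_A(\hat f_t,f^*)\le2\mathcal L(h,f^*)^2+2\E\|M_r(\hat f_t-h)\|_2^2\lesssim\Psi(14r\omega_j)\,(R_0+Q).
\]
Since $r\omega_j\le2^mr\omega+2$, we have $\Psi(14r\omega_j)\le e^{28}\Psi(14\cdot2^mr\omega)$. Proposition~\ref{prop:ideal} gives $Q\lesssim R_A^*(f^*)$, which proves the first assertion. If $\tau\le T_r$, then $\ell\le k_r$ and $r\omega<2$. Together with \eqref{eq:trivial}, this proves \eqref{eq:law}.

If $n\le d^b$, then $\tau\le d^{3b/2}$. Since $t_{2^i}\ge d^{i/2}$, we get $\ell\le2^{\lceil3b\rceil}$. Also $r\omega\le r\ell\sqrt d\le\ell$. This proves Corollary~\ref{cor}(i). For part (ii), \eqref{eq:trivial} shows that the adversarial minimax risk dominates both the standard minimax risk and $\sup_{f\in\mathcal M}R_A^*(f)$. Now take the supremum in \eqref{eq:law}. \qed

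\subsection{Proof of Theorem~\ref{thm:oracle}}
By \eqref{eq:law}, \eqref{eq:filter} and Proposition~\ref{prop:ideal}, it suffices to prove
\begin{equation}\label{eq:std}
R_0(\hat f_t,f^*)\lesssim\sum_{k\ge1}\min(1,t_k/t)\|f_k^*\|_2^2+\sigma^2\mathcal N(t)/n .
\end{equation}
We follow the usual argument for spectral algorithms and check that the constants are uniform. Put
\[
\|g\|_*^2=\frac1n|g(\bX)|^2+\frac1t\|g\|_\Hs^2,\qquad\Gamma=\sup_{g\in\Hs\setminus\{0\}}\frac{\|g\|_2^2}{\|g\|_*^2}.
\]

\textbf{Step 1: $\E[\Gamma\mid X_i]\lesssim1$ for each $i$.} We use the operator Bernstein inequality (\cite[Chapter 7]{tropp}, \cite{minsker}). Let $Z_1,\dots,Z_m$ be i.i.d.\ centered self-adjoint Hilbert--Schmidt operators with $\|Z_l\|\le b$ and $\E Z_l^2\preceq S'$. For $x\ge\sqrt{m\|S'\|}+b/3$, the inequality states that
\[
\mathbb P\Big(\Big\|\sum_lZ_l\Big\|\ge x\Big)\le C\,\frac{\tr S'}{\|S'\|}\exp\Big(-\frac{x^2/2}{m\|S'\|+bx/3}\Big).
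\]
Let $\Sigma=\E\hat\Sigma$, $v_l=(\Sigma+1/t)^{-1/2}K_{X_l}$ and $S=\E\,v_l\otimes v_l=\Sigma(\Sigma+1/t)^{-1}$. By Assumption 1 and Lemma~\ref{lem:spec},
\[
\|v_l\|_\Hs^2\le\Lambda\sum_k\frac{N_k\mu_k}{\mu_k+1/t}\le b:=C\mathcal N(t)\lesssim t .
\]
We have $\tr S\le b$, and $c\le\|S\|\le1$ because $t\ge1$. Apply the inequality to $Z_l=v_l\otimes v_l-S$ for $l\ne i$, with $S'=bS$ and $x=(n-1)/2$. Outside an event independent of $X_i$, of probability at most $Cbe^{-cn/b}\lesssim1/t$, we obtain
\[
\hat\Sigma+1/t\succeq\tfrac14(\Sigma+1/t),
\]
and hence $\Gamma\lesssim1$. On the exceptional event we use the deterministic bound $\Gamma\lesssim t$.

\textbf{Step 2: the error in the empirical norm.} Assume again that $\int f^*d\nu=0$. Let $j$ be the largest index with $t_j\le t$, and put $h=\Pi_jf^*$ and $u=f^*-h$. By \eqref{eq:rep},
\[
\hat f_t-h=-Eh+\Phi(u(\bX)+\xi)+\bar YE1 .
\]
Since $(1+z)e^{-2z}\le1$, every $g\in\Hs$ satisfies $\|Eg\|_*^2\le\|g\|_\Hs^2/t$. By \eqref{eq:phi},
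\[
\|\Phi y\|_*^2\le\tfrac2n\,y^\top\bK\varphi(\bK)y\le\tfrac2n|y|^2,
\]
and $\tr(\bK\varphi(\bK))\lesssim\mathcal N(t)$ by \eqref{eq:df}. Also $\E[\bar Y^2\mid\bX]\lesssim\|h\|_\Hs^2+|u(\bX)|^2/n+\sigma^2/n$. Therefore
\[
\E\big[\|\hat f_t-h\|_*^2\mid\bX\big]\lesssim\frac{\|h\|_\Hs^2}t+\frac1n\sum_iu(X_i)^2+\frac{\sigma^2\mathcal N(t)}n .
\]
Multiply by $\Gamma$, take expectations and use Step 1. This gives $R_0\lesssim\|h\|_\Hs^2/t+\|u\|_2^2+\sigma^2\mathcal N(t)/n$, which is \eqref{eq:std} by Lemma~\ref{lem:spec}. \qed

\section{Proof of Section 5}
In this appendix the covariates are uniform.

\subsection{A Localized Polynomial}
\begin{lemma}\label{lem:bump}
There is an absolute constant $c_1\in(0,1)$ with the following property. If $c_1r\omega_j\ge30$, then there is a polynomial $f$ of degree at most $j$, with $3/4\le\|f\|_2\le1$, such that:
\begin{enumerate}
\item[(i)] $\|f_k\|_2^2\le G_j^{C}N_k/D_j$ for all $k$;
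\item[(ii)] every random function $g$ with $\E\|g-f\|_2^2\le1/16$ satisfies $\E\mathcal L(g,f)^2\ge\Psi(c_1r\omega_j/2)/16$.
\end{enumerate}
\end{lemma}
Part (ii) proves Proposition~\ref{prop:forced}.

\begin{proof}
\textbf{Step 1: construction.} Let $\theta$ be the angle from a fixed pole, and let $z=\cot\theta$. Under $\nu$, the variable $z$ has density $q(z)\propto(1+z^2)^{-(d+1)/2}$, and $|\nabla z|=1+z^2$. Put
\[
z_0=\frac{c_1\omega_j}d,\qquad s=\frac{1+z_0^2}{dz_0}.
\]
The hypothesis and \eqref{eq:r} give $z_0\ge d^{-1/2}$, so $s\le3z_0/2$. On $[z_0,z_0+2s]\subset[z_0,4z_0]$ we have $|q'/q|\le6/s$. Hence $q$ varies by at most a factor $e^{12}$ on this interval.

Let $F$ be the positive multiple of $\min(1,(z-z_0)_+/s)$ with $\|F\|_2=1$. Its gradient is supported where $z_0\le z\le z_0+s$, and $F$ equals its maximum where $z_0+s\le z\le z_0+2s$. These two sets have comparable measure. So, with an absolute constant $C_0$,
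\[
\|\nabla F\|_2\le C_0\frac{1+z_0^2}s=C_0c_1\omega_j .
\]
Fix $c_1<1$ so that $C_0c_1\le1/4$, and let $f=\Pi_jF$. Then $\|F-f\|_2\le\|\nabla F\|_2/\omega_j\le1/4$.

\textbf{Step 2: proof of (i).} The function $F$ vanishes outside the cap $\{\theta<\rho\}$, where $\cot\rho=z_0$. The kernel of the projection onto degree $k$ is bounded by $N_k$. By Cauchy--Schwarz and \eqref{eq:cap},
\[
\|f_k\|_2^2\le N_k\|F\|_{L^1}^2\le N_k\sin^d\rho .
\]
The binomial theorem gives $\binom{j+d}d\le G_j(1+j/d)^d$. If $j\le d$, then $((1+j/d)\sin\rho)^d\le e^j$. If $j\ge d$, then $\sin\rho\le1/z_0\le d/(c_1j)$, and the same quantity is at most $(2/c_1)^d$. Since $G_j\ge2^{\min(j,d)}$, in both cases $D_j\sin^d\rho\le G_j^C$.

\textbf{Step 3: proof of (ii).} Let $a=1+r/\rho$. The dilation $\theta\mapsto a\theta$ along meridians is injective on the cap and moves each of its points by less than $r$. Its Jacobian is $a(\sin a\theta/\sin\theta)^{d-1}$. Since $x\cot x$ decreases on $(0,\pi)$, the ratio $\sin a\theta/\sin\theta$ decreases on $(0,\rho]$, starting from the value $a$. The Jacobian is therefore at least
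\[
\Big(\frac{\sin(\rho+r)}{\sin\rho}\Big)^d=(\cos r+z_0\sin r)^d\ge\Big(1+\frac{rz_0}2\Big)^d=\Psi(c_1r\omega_j/2)=:J .
\]
Here we used $r\le\min(1,z_0)/11$. Changing variables gives
\[
\|M_rg\|_2^2\ge J\int_{\theta<\rho}g^2\,d\nu .
\]
Since $(\E\|g-F\|_2^2)^{1/2}\le1/2$ and $F$ has unit norm on the cap, the last integral has expectation at least $1/4$. Moreover, $J\ge1+c_1r\omega_j/2\ge16$. Consequently,
\[
(\E\mathcal L(g,f)^2)^{1/2}\ge(\E\|M_rg\|_2^2)^{1/2}-\|f\|_2\ge\tfrac12\sqrt J-1\ge\tfrac14\sqrt J.\qedhere
\]
\end{proof}

\subsection{The Network Learns the Polynomial}
For a polynomial $f$, let $\mathcal B(f)$ be the standard risk of $\hat f_t$ when $f^*=f$ and there is no noise.

\begin{lemma}\label{lem:bias}
For every $j\ge0$, we have $\sum_{a\le D_j}\mathcal B(\phi_a)\lessapprox D_j\eta_j$.
\end{lemma}
\begin{proof}
Each $\Pi_k$ is also an orthogonal projection in $\Hs$. Let
\[
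\beta_k=\tr(\Pi_kE)=D_k-\tr(\bK_{\le k}\varphi(\bK)).
\]
By \eqref{eq:phi} and Lemma~\ref{lem:learn}, $\E\beta_k\lessapprox D_k\eta_k$. Since $E$ is self-adjoint and $E^2\preceq E$, we have $\|E\Pi_k\|_{HS}^2=\|\Pi_kE\|_{HS}^2\le\beta_k$.

By Lemma~\ref{lem:spec} and summation by parts, every $g\in\Hs$ satisfies
\[
\|g\|_2^2\lesssim t_j^{-1}\|g\|_\Hs^2+\sum_{k<j}(t_k^{-1}-t_{k+1}^{-1})\|\Pi_kg\|_\Hs^2 .
\]
The functions $\phi_a$ with $a\le D_j$ are orthogonal in $\Hs$, and $\|\phi_a\|_\Hs^2\lesssim t_j$. Applying the last display to $g=E\phi_a$ and summing gives
\[
\sum_{a\le D_j}\|E\phi_a\|_2^2\lesssim\beta_j+t_j\sum_{k<j}(t_k^{-1}-t_{k+1}^{-1})\beta_k .
\]
By Lemma~\ref{lem:times}(a) and (d),
\[
(t_k^{-1}-t_{k+1}^{-1})\,\E\beta_k\lessapprox\frac{D_k}{k+1}\Big(\frac1t+\frac1{n(k+1)}\Big)\lesssim\frac{D_j}{(j+1)^2}\Big(\frac{k+1}t+\frac1n\Big).
\]
Summing over $k<j$, we obtain
\begin{equation}\label{eq:res}
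\E\sum_{a\le D_j}\|E\phi_a\|_2^2\lessapprox D_j\eta_j .
\end{equation}
By \eqref{eq:rep}, the error for the target $\phi_a$ is $E\phi_a-\bar\phi_aE1$, where $\bar\phi_a=\frac1n\sum_i\phi_a(X_i)$. Jensen's inequality gives $\sum_{a\le D_j}\bar\phi_a^2\le D_j$. The case $j=0$ of \eqref{eq:res} gives $\E\|E1\|_2^2\lessapprox\eta_0$, and $\eta_0\le\eta_j$ because $t_j\ge j+1$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
The upper bound is Theorem~\ref{thm:main}. For the lower bound we will choose an integer $m\ge4$, and then set $C_3=60\cdot2^m/c_1$. If $r\omega<C_3$, then $\Psi(r\omega)\le e^{C_3}$, and the claim follows from the bound $\mathcal A\ge1/2$ given by \eqref{eq:trivial}.

Suppose that $r\omega\ge C_3$. Since $r\omega\le\ell$, the integer $j=\lfloor2^{-m}\ell\rfloor$ is positive and $\ell\le2^{m+1}j$. Hence $\omega_j\ge2^{-m-1}\omega$ and $c_1r\omega_j\ge30$. Let $f$ be the polynomial of Lemma~\ref{lem:bump}.

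By Lemma~\ref{lem:times}(a) and (b), and since $2d+3\le G_j^2$,
\[
\tau>t_{\ell-1}\ge\frac{t_{2^mj}}{2d+3}\ge G_j^{m/2-2}\,t_j .
\]
The quadratic form $\mathcal B$ is invariant under the orthogonal group. The spaces of harmonics of different degrees are inequivalent irreducible representations of this group. By Schur's lemma, they are orthogonal for $\mathcal B$, and $\mathcal B$ is a multiple of $\|\cdot\|_2^2$ on each of them. Lemmas~\ref{lem:bump}(i) and~\ref{lem:bias} therefore give
\[
\mathcal B(f)=\sum_{k\le j}\frac{\|f_k\|_2^2}{N_k}\sum_{a:\,\deg\phi_a=k}\mathcal B(\phi_a)\lessapprox G_j^C\,\eta_j .
\]
By \eqref{eq:eta} and $d\le G_j$, we conclude that $\mathcal B(f)\le G_j^{C_4-m/3}$, where $C_4$ does not depend on $m$. Since $G_j\ge3$, we can fix $m$, depending only on $L$, so that $\mathcal B(f)\le1/32$.

Take $f^*=\lambda f$. The noise contributes to $R_0$ a finite variance term that does not depend on $\lambda$. For large $\lambda$ we thus have $R_0(\hat f_t,f^*)\le\lambda^2/16$. The zero predictor shows that $R_A^*(f^*)\le\lambda^2$. Lemma~\ref{lem:bump}(ii), applied to $g=\hat f_t/\lambda$, gives
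\[
R_A(\hat f_t,f^*)\ge\frac{\lambda^2}{16}\,\Psi(c_1r\omega_j/2).
\]
The same statement with $g=f$ shows that $f$ is not constant. Hence
\[
\mathcal A(n,t,r,d)\ge\frac1{17}\,\Psi\big(2^{-m-2}c_1\,r\omega\big),
\]
which completes the proof. \qed

\end{document}
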